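# Online Convex Optimization with Known Long Term Constraints: Beating $\sqrt T$ Is Inherently Sequential, Even with Exact Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Convex Optimization (OCO) with known long term constraints and predictions of the costs. Muthirayan, Yuan and Khargonekar brought both regret and constraint violation below $\sqrt T$ by solving two convex programs per round, and asked whether predictions can reduce the two together. We determine how far these guarantees can be improved when the parallel time (circuit depth) of a round is limited. The learner may inspect and preprocess the constraints without restriction. With polylogarithmic depth, regret $\tilde O(\sqrt T)$ and violation $T^{1/2-\epsilon}$ are achievable if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, even with exact predictions. With depth $T^\kappa$, the optimal violation exponent is exactly $(1-\kappa)/2$ at every prediction accuracy, unless all of $\mathsf P$ has circuits of polylogarithmic depth. Under the same hypothesis, the barrier at $\sqrt T$ already holds for explicitly listed linear inequalities.

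## I. Introduction

An online learner has to act before it sees the cost of its action, and it often has little time in which to act. In OCO the slowest part of a round is usually the projection onto the feasible set. The framework of long term constraints [2] dispenses with this projection and charges the learner for its cumulative constraint violation.

In many applications the next cost can be forecast. Muthirayan, Yuan and Khargonekar [1] combined such forecasts with long term constraints that are known in advance. With prediction error $T^{-a/2}$, $a\in(0,1)$, they obtain regret $O(T^{(1-a)/2})$ and violation $O(T^{(1+a)/4})$. Both are below $\sqrt T$, but the violation grows as the regret falls. They leave open whether both can be reduced.

Because the constraints are known, any obstacle must be computational. A learner with unlimited time can project exactly and never violate a constraint. Oracle lower bounds do not settle the question either, since they work by hiding the constraint from the learner.

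We therefore give the learner the entire constraint and limit the depth of each round. This measure separates the two operations that motivate the framework. A gradient step is as parallel as one evaluation of the constraint, whereas optimizing over a polytope is $\mathsf P$-complete [14].

### A. Contribution

1. We prove that improving the exponent $1/2$ of the violation, at regret $\tilde O(\sqrt T)$ and polylogarithmic depth, is *equivalent* to $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ (Theorem 3).
2. We determine the trade-off between depth and violation (Theorems 2 and 4). The lower bound has the exact exponent, although its hypothesis says only that some problem in $\mathsf P$ needs more than polylogarithmic depth.
3. We extend the barrier at $\sqrt T$ to explicitly listed linear inequalities (Theorem 5).

The main construction is a convex constraint whose linear pieces encode the successive states of a computation. Its value and subgradient can be computed in polylogarithmic depth without carrying out that computation. Yet any nearly feasible point of low cost reveals the result.

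### B. Related Works

Early primal-dual methods appear in [2], [3]. Sinha and Vaze [6] obtain regret $O(\sqrt T)$ and violation $\tilde O(\sqrt T)$ with one gradient per round. Lekeufack and Jordan [7] keep this violation and lower the regret to the optimistic rate of [9]. Under Slater's condition, Hutchinson and Alizadeh [8] obtain regret $O(\sqrt T)$ with no violation. Without it, the violation bounds $O(T^{1/4})$ of [4] and $O(1)$ of [5] use a convex program in every round, as does [1].

The lower bounds we know of concern constraints revealed after the decision [6], a particular algorithm [10], or a set hidden behind an oracle [11]. The lower bounds for parallel convex optimization [12], [13] are also oracle bounds.

The closest computational result is that of Kalai, Raz and Regev [15]. They show that approximate linear programming over a fixed, preprocessed polytope is $\mathsf P$-hard under quasi-polynomial reductions. Their problem is offline, and they do not give a tight exponent relating depth to accuracy.

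Our constraint adapts Nemirovski's function [12], with codewords in place of hidden directions, and is evaluated by Sudan's list decoder [16]. Amplifying a small speedup by iteration is a familiar device in complexity theory; see [18]. The polytope of Theorem 5 encodes an interactive proof in the style of [17]. Obtaining a hard fixed polytope from a proof system is an idea of [15].

### C. Notations

The norm $\|\cdot\|$ is Euclidean, $\{r\}_+=\max\{r,0\}$, and $\log$ has base two. We write
$$\mathcal X_p=\{x\in\mathbb R^p:x\ge0,\ \|x\|\le1\}.$$
The projection $\mathrm{Proj}$ onto this set zeroes the negative coordinates and rescales if necessary.

Circuits are Boolean with fan-in two, and their size counts all nodes. A circuit is *shallow in $n$* if it has size $n^{O(1)}$ and depth $\log^{O(1)}n$. The notation $\tilde O$ hides powers of $\log(sT)$, where $s$ is defined below. Hidden constants do not depend on the instance.

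## II. Problem Formulation

In round $t=1,\dots,T$, the learner receives a prediction $h_t$, chooses $x_t\in\mathcal X_p$, and then observes the cost vector $c_t$. Only the positive part of a constraint is charged, so we take the constraint functions $g_t$ to be nonnegative. With $\mathcal K=\{x\in\mathcal X_p:g_t(x)=0\ \forall t\}$, the regret and the violation are
$$R_T=\sum_{t=1}^T\langle c_t,x_t\rangle-\min_{u\in\mathcal K}\sum_{t=1}^T\langle c_t,u\rangle,\qquad C_T=\sum_{t=1}^Tg_t(x_t).$$
Costs, predictions and decisions have $\lceil10\log(2pT)\rceil$ fractional bits per coordinate.

**Assumption 1.** (i) $\|c_t\|,\|h_t\|\le1$, and $\|c_t-h_t\|\le\delta$ for a known $\delta$. (ii) Each $g_t$ is convex and 1-Lipschitz, and $\mathcal K\neq\emptyset$. (iii) Each $g_t$ has an *evaluator*. This is a circuit of size at most $s$ and depth at most $d$ that maps $x$ to $g_t(x)$ and a subgradient of norm at most one, each with error at most $T^{-5}$.

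A *learner* assigns to every $(g_{1:T},\delta)$ a sequence of $T$ circuits. Circuit $t$ reads $h_t$, $c_{t-1}$, random bits and the state left by circuit $t-1$. It outputs $x_t$ and a new state. The circuits may depend on $g_{1:T}$ in any way, so preprocessing is free.

The learner has *depth exponent $\kappa$* if each circuit has size $(sT)^{O(1)}$ and depth
$$T^\kappa\,(d+\log(sT))^{O(1)}.$$
Gradient methods such as those of [2], [6]–[8] have depth exponent zero. Guarantees must hold for every fixed cost sequence, in expectation over the random bits.

Predictions are *exact* if $\delta=0$. A constraint is *fixed* if $g_t=g$ for all $t$. A fixed constraint is *strictly feasible* if $g=\{\tilde g\}_+$ for a convex 1-Lipschitz $\tilde g$ with $\min_{\mathcal X_p}\tilde g\le-1/2$.

We use two standard conjectures, of which the second implies the first.

- **(H1)** $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$: some language in $\mathsf P$ has no shallow circuits.
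- **(H2)** Some language in $\mathsf P$ has no circuits of polylogarithmic depth, of any size.

Since circuit evaluation is in $\mathsf P$, (H1) fails exactly when every circuit of size $S$ has an equivalent circuit that is shallow in $S$.

## III. Review: Guarantees with Prediction

The algorithm of [1] adds an optimistic step [9] to the penalty method of [4]. Each of its two updates minimizes the sum of a linear term, a Bregman divergence and a multiple of the constraint violation.

**Theorem 1 ([1, Theorem 2]).** *Suppose the prediction error is $O(T^{-a/2})$, and let $c\in(0,1)$. With step size $T^{-c}$ and exact minimization, the algorithm of [1] achieves*
$$R_T=O(T^{\max\{1-a-c,\,c\}}),\qquad C_T=O(T^{1/2-c/2}).$$

These bounds do not depend on the dimension. They also do not account for the cost of the two minimizations.

## IV. OCO with Prediction at Bounded Depth

We first record what $k$ consecutive subgradient steps per round can achieve. Algorithm 1 combines known ideas: optimism [9], an inner loop in the manner of gradient sliding [19], and a constraint weight that grows exponentially with the violation [6], [7]. It serves to show that our lower bounds are tight.

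**Algorithm 1.** Set $\mu=\frac12\sqrt{k/(T(1+\ln k))}$, $\eta=1/(1+\delta\sqrt T)$, $z_1=0$ and $Q=0$. In round $t$:

1. Set $w=z_t-\eta h_t$ and $v_1=\mathrm{Proj}(w)$.
2. For $j=1,\dots,k$, take $\xi_j\in\partial g_t(v_j)$ and set $v_{j+1}=\mathrm{Proj}\big(w-\frac\mu j\sum_{i\le j}\xi_i\big)$.
3. Play $x_t=\frac1k\sum_{j\le k}v_j$, observe $c_t$, and set $z_{t+1}=\mathrm{Proj}(v_{k+1}-\eta(c_t-h_t))$.
4. Add $\mu g_t(x_t)$ to $Q$. If $Q\ge16$, halve $\eta$ and reset $Q$ to zero.

**Theorem 2.** *Under Assumption 1, for $1\le k\le T^2$, Algorithm 1 achieves*
$$R_T=O(1+\delta\sqrt T),\qquad C_T=O\big(\sqrt{T/k}\,\log^{3/2}T\big).$$
*For $k=\lceil T^\kappa\rceil$ it has depth exponent $\kappa$.*

The proof is in Appendix A. We now state the lower bounds.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. The following are equivalent.*

1. *$\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*
2. *Some learner of depth exponent zero achieves $R_T=O(1+\delta\sqrt T)$ and $C_T=O(1)$ under Assumption 1.*
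3. *Some learner of depth exponent zero achieves $\mathbb ER_T=\tilde O(\sqrt T)$ and $\mathbb EC_T=\tilde O(T^{1/2-\epsilon})$ for fixed constraints and exact predictions.*
4. *Some learner of depth exponent zero achieves $\mathbb E[R_T+C_T]=\tilde O(T^{1/2-\epsilon})$ for strictly feasible constraints and exact predictions.*

**Theorem 4.** *Assume (H2), and fix $\kappa\in[0,1]$ and $\epsilon>0$. Even with exact predictions, no learner of depth exponent $\kappa$ achieves*
$$\mathbb ER_T\le T/8+\tilde O(T^{1-\epsilon})\quad\text{and}\quad\mathbb EC_T=\tilde O(T^{(1-\kappa)/2-\epsilon})$$
*for all fixed constraints. Nor does any such learner achieve $\mathbb E[R_T+C_T]=\tilde O(T^{(1-\kappa)/2-\epsilon})$ for all strictly feasible constraints.*

**Theorem 5.** *Assume (H2). Statement 3 of Theorem 3 is false even when restricted to constraints*
$$g(x)=\max_{j\le m}\{\langle a_j,x\rangle-b_j\}_+,\qquad\|a_j\|\le1,\quad m,p\le T^{1+\epsilon}.$$

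**Discussion.** Under (H2), the guarantee of Theorem 1 costs depth exponent exactly $c$. By Theorem 4, no implementation of its subproblems, and no other algorithm, attains it with a smaller exponent. By Theorem 2, exponent $c$ suffices up to logarithmic factors, and the regret can be $O(T^{(1-a)/2})$ for every $c$.

This answers the question of [1] at bounded depth. The prediction error determines the regret, the depth determines the violation exponent, and better predictions cannot lower the latter. The proof of Theorem 4 uses costs that are constant in time, so revealing the whole cost sequence in the first round does not help either.

Theorem 3 shows that a complexity hypothesis cannot be avoided. It also gives an unconditional gap: at depth exponent zero and regret $\tilde O(\sqrt T)$, any polynomial improvement on violation $\sqrt T$ implies that constant violation is possible.

Theorem 5 charges only the most violated inequality. It therefore also holds for the sum of violations used in [1].

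## V. Main Results

The analysis has three steps. We build a code that can be decoded from a weak correlation, turn a circuit into a constraint, and extract from a learner a solver that runs for only a few rounds. In the first two lemmas, $\tau\le1/2$ is a power of two, and input vectors have $O(\log(S/\tau))$ bits per coordinate.

**Lemma 1.** *There are $D=(S/\tau)^{O(1)}$ and a map $E:\{0,1\}^S\to\mathcal X_D$ with the following properties.*

*(a) $\|E(v)\|=1$, and $\langle E(v),E(v')\rangle\le\tau$ for $v\ne v'$. The nonzero entries equal one power of two, which is at least $D^{-1/2}$.*

*(b) Circuits shallow in $S/\tau$ compute $E$ and map any $x\in\mathcal X_D$ to a list containing every $v$ with $\langle x,E(v)\rangle\ge\tau$.*

The proof is in Appendix B.

Let $\Gamma$ be a circuit with $S$ nodes and depth at most $L$, where $L\le4S$ is a power of four. Regard $y\in\{0,1\}^S$ as an assignment to its nodes. Let $\Phi(y)$ keep the input nodes and recompute every gate from the current values of its predecessors. Then $\Phi$ has constant depth, and $\Phi^L(y)$ contains the output of $\Gamma$.

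For $x=(x^0,\dots,x^L)\in\mathcal X_{(L+1)D}$, $y\in\{0,1\}^S$ and $1\le i\le L$, define
$$\ell_{y,i}(x)=\frac{\langle x^0,E(y)\rangle}{\sqrt L}-\langle x^i,E(\Phi^i(y))\rangle-i\tau,\qquad g_\Gamma(x)=\frac12\max_{y,i}\{\ell_{y,i}(x)\}_+ .\tag{1}$$
Also let $e(y)=(E(y),0,\dots,0)$.

**Lemma 2.** *(a) The function $g_\Gamma$ is convex and 1-Lipschitz. It has an exact evaluator that is shallow in $S/\tau$.*

*(b) For every $y$ there is $u(y)\in\mathcal X_{(L+1)D}$ with $\langle e(y),u(y)\rangle=1/2$ and $g_\Gamma(\lambda u(y))=0$ for all $\lambda\in[0,1]$.*

*(c) A circuit shallow in $S/\tau$ maps $(x,y)$ either to $\Phi^L(y)$ or to "fail". It does not fail if*
$$\langle e(y),x\rangle-2\sqrt L\,g_\Gamma(x)\ge2L^{3/2}\tau .$$

The proof is in Appendix C.

For the third step, let $T=NJ$, where $N$ and $J$ are powers of four. Given a constraint $g_0$ on $\mathcal X_{p_0}$, define a fixed constraint on $\mathcal X_{Np_0}$ by
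$$g(x^{(1)},\dots,x^{(N)})=\max_{b\le N}g_0(x^{(b)}).\tag{2}$$

**Lemma 3.** *Let $\Lambda\ge0$, and let $\mathcal Y$ be a set with at most $2^S$ elements. Suppose each $y\in\mathcal Y$ has a unit cost vector $e(y)$ and a point $u(y)\in\mathcal X_{p_0}$ with $\langle e(y),u(y)\rangle=1/2$ and $g_0(u(y)/\sqrt N)=0$. Suppose that a learner for (2) with exact predictions guarantees*
$$\mathbb E[R_T+\Lambda C_T]\le\frac{T}{4\sqrt N}=\frac{\sqrt{TJ}}4.\tag{3}$$
*Then there are at most $8S\sqrt N$ deterministic circuits, each made of $J$ rounds of the learner followed by an average, with the following property. For every $y\in\mathcal Y$, at least one of them maps $e(y)$ to a point $x\in\mathcal X_{p_0}$ with*
$$\langle e(y),x\rangle-\Lambda g_0(x)\ge\frac1{8\sqrt N}.\tag{4}$$

The proof is in Appendix D.

**From a learner to a circuit.** Let $T\le S^{O(1)}$, and take
$$\tau=\frac1{16L^{3/2}\sqrt T},\qquad\Lambda=2\sqrt L,\qquad g_0=g_\Gamma,\qquad\mathcal Y=\{0,1\}^S.$$
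By Lemma 2(a), the constraint (2) has $s=S^{O(1)}$ and $d=\log^{O(1)}S$, uniformly in $N\le T$.

Suppose a learner of depth exponent $\kappa$ satisfies (3). Extend an input of $\Gamma$ by zeros to an assignment $y$. Run the circuits of Lemma 3 in parallel on $e(y)$, and apply Lemma 2(c) to each result. No answer is wrong. Since $1/(8\sqrt N)\ge2L^{3/2}\tau$, at least one answer is not "fail". Hence
$$\Gamma\text{ has an equivalent circuit of size }S^{O(1)}\text{ and depth }JT^\kappa\log^{O(1)}S.\tag{5}$$

**Strictly feasible constraints.** For the same $g$, define $g'(x,r)=\frac12\{g(x)-r\}_+$ with one extra coordinate $r$. Since $g(0)=0$, the point $(0,1)$ shows that $g'$ is strictly feasible.

Run a learner for $g'$ on the costs $\frac12(c_t/\Lambda,1)$, and use the part $x_t$ of its decision $(x_t,r_t)$. Write $R'_T,C'_T$ for its regret and violation. If $u$ is feasible for $g$, then $(u,0)$ is feasible for $g'$. Thus $2R'_T\ge R_T/\Lambda+\sum_tr_t$. Also $2C'_T\ge C_T-\sum_tr_t$. Adding these gives
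$$R_T+\Lambda C_T\le2\Lambda(R'_T+C'_T).\tag{6}$$

In the following proofs $S$ is larger than a suitable constant, which padding ensures.

**Proof of Theorem 3.** Assume statement 1. With $k=T^2$, Algorithm 1 has the guarantees of statement 2, and each of its rounds is a circuit of size $(sT)^{O(1)}$. Replacing each round by an equivalent shallow circuit proves statement 2. Statement 2 implies statements 3 and 4.

Now assume statement 3 or 4, and let $\Gamma$ have $S$ nodes. Let $L$ and $T$ be the least powers of four with $L\ge S$ and $T\ge S^{2/\epsilon}$. Then $\Lambda\le T^\epsilon$. Either directly or through (6), we obtain a learner for (2) with
$$\mathbb E[R_T+\Lambda C_T]\le\sqrt T\log^BS,$$
where the constant $B$ does not depend on $N$.

Let $J$ be the least power of four with $J\ge16\log^{2B}S$, and set $N=T/J$. Then (3) holds. By (5) with $\kappa=0$, the circuit $\Gamma$ has a shallow equivalent. This is statement 1. ∎

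**Proof of Theorem 4.** Suppose either guarantee is achieved. We first make every circuit polynomially less deep, and then iterate.

Let $\Gamma$ have $S$ nodes and depth at most $L$, with $L\le4S$ a power of four. Take $N=1$ and $J=T$. Either directly or through (6), there is a constant $B$ such that, for all $T\le S^2$,
$$\mathbb E[R_T+\Lambda C_T]\le\frac T8+T\Big(T^{-\epsilon}+\sqrt L\,T^{-(1+\kappa+2\epsilon)/2}\Big)\log^BS.$$
Let $T$ be the least power of four with
$$T\ge L^{1/(1+\kappa+2\epsilon)}(16\log^BS)^{1/\epsilon}.$$
Then $T\le S^2$, and each term in the parentheses is at most $1/(16\log^BS)$. So (3) holds, and (5) gives depth $T^{1+\kappa}\log^{O(1)}S$.

Put $\theta=(1+\kappa)/(1+\kappa+2\epsilon)<1$. We have shown that there is a constant $A\ge2$ with this property: every circuit of size at most $S$ and depth at most $L$ has an equivalent of size at most $S^A$ and depth at most $L^\theta\log^AS$. The property holds for any $L\ge1$, because $\min\{L,S\}$ can be rounded up to a power of four.

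Apply it $r$ times to an arbitrary circuit of size $S$. The result has size at most $S^{A^r}$ and, by induction, depth at most
$$S^{\theta^r}\,(A^r\log S)^{A/(1-\theta)}.$$
For $r=\lceil\log\log S/\log(1/\theta)\rceil$ we have $S^{\theta^r}\le2$ and $A^r=\log^{O(1)}S$. So every circuit of size $S$ has an equivalent of depth $\log^{O(1)}S$, contradicting (H2). ∎

This proof uses the learner only to find one point with cost within a small constant of the optimum and violation $\zeta=\Theta(L^{-1/2})$. It therefore also shows that, under (H2), the exponent in Nemirovski's parallel lower bound $\zeta^{-2}$ remains valid for polynomial-size solvers that are given the code of the constraint.

Theorem 5 follows from Lemma 3 with a different $g_0$. Its proof is in Appendix E.

## VI. Conclusion

For known long term constraints, going polynomially below violation $\sqrt T$ with regret $\tilde O(\sqrt T)$ and parallel rounds is equivalent to parallelizing all of $\mathsf P$. Under (H2), depth $T^\kappa$ buys violation exponent exactly $(1-\kappa)/2$, whatever the quality of the predictions.

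The lower bounds concern depth rather than total work. They apply to guarantees that, like those of [1], depend at most polylogarithmically on the size of the instance. We have not determined the trade-off for explicitly listed inequalities when $\kappa>0$, or whether (H1) suffices for Theorem 4.

## References

[1] D. Muthirayan, J. Yuan and P. P. Khargonekar, "Online convex optimization with long term constraints for predictable sequences," arXiv, 2022.

[2] M. Mahdavi, R. Jin and T. Yang, "Trading regret for efficiency: online convex optimization with long term constraints," *JMLR*, 2012.

[3] J. Yuan and A. Lamperski, "Online convex optimization for cumulative constraints," *NeurIPS*, 2018.

[4] X. Yi, X. Li, T. Yang, L. Xie, T. Chai and K. H. Johansson, "Regret and cumulative constraint violation analysis for online convex optimization with long term constraints," *ICML*, 2021.

[5] H. Guo, X. Liu, H. Wei and L. Ying, "Online convex optimization with hard constraints: towards the best of two worlds and beyond," *NeurIPS*, 2022.

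[6] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024.

[7] J. Lekeufack and M. I. Jordan, "An optimistic algorithm for online convex optimization with adversarial constraints," arXiv:2412.08060.

[8] S. Hutchinson and M. Alizadeh, "Constrained online convex optimization with Polyak feasibility steps," *ICML*, 2025.

[9] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," *COLT*, 2013.

[10] H. Balasundaram, K. K. Mahendran and R. Vaze, "Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization," arXiv:2607.10808.

[11] J. Weibel, P. Gaillard, W. M. Koolen and A. Taylor, "An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles," arXiv:2610.37845.

[12] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

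[13] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[14] D. Dobkin, R. J. Lipton and S. Reiss, "Linear programming is log-space hard for P," *Inform. Process. Lett.*, 1979.

[15] Y. T. Kalai, R. Raz and O. Regev, "On the space complexity of linear programming with preprocessing," *ITCS*, 2016.

[16] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, 1997.

[17] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," *J. ACM*, 2015.

[18] R. J. Lipton and R. Williams, "Amplifying circuit lower bounds against polynomial time, with applications," *Comput. Complexity*, 2013.

[19] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[20] A. Borodin, J. von zur Gathen and J. Hopcroft, "Fast parallel matrix and GCD computations," *Inform. Control*, 1982.

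[21] K. Mulmuley, "A fast parallel algorithm to compute the rank of a matrix over an arbitrary field," *Combinatorica*, 1987.

## Appendix A: Proof of Theorem 2

*The inner loop.* We first assume exact arithmetic. Fix a round, and define
$$\phi(x)=\tfrac12\|x-w\|^2+\mu g_t(x),$$
$$\psi_j(x)=\tfrac12\|x-w\|^2+\mu\big(g_t(v_j)+\langle\xi_j,x-v_j\rangle\big).$$
Then $\psi_j\le\phi$, with equality at $v_j$.

Let $\Psi_j=\sum_{i\le j}\psi_i$, $\bar\xi_j=\frac1j\sum_{i\le j}\xi_i$ and $\bar\xi_0=0$. The point $v_j$ minimizes $\frac12\|x-w\|^2+\mu\langle\bar\xi_{j-1},x\rangle$ over $\mathcal X_p$. Since projection is nonexpansive and $\|\bar\xi_j-\bar\xi_{j-1}\|\le2/j$,
$$\Psi_j(v_j)-\Psi_j(v_{j+1})\le j\mu\langle\bar\xi_j-\bar\xi_{j-1},v_j-v_{j+1}\rangle\le4\mu^2/j.$$
The left sides sum to $\sum_j\psi_j(v_j)-\Psi_k(v_{k+1})$. Convexity of $\phi$ and the choice of $\mu$ now give $\phi(x_t)\le\Psi_k(v_{k+1})/k+1/T$.

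The function $\Psi_k/k$ is at most $\phi$, is 1-strongly convex, and is minimized at $v_{k+1}$. Hence
$$\phi(x_t)+\tfrac12\|u-v_{k+1}\|^2\le\phi(u)+1/T\qquad\text{for all }u\in\mathcal X_p.\tag{7}$$
Taking $u=x_t$ shows that $\frac12\|x_t-v_{k+1}\|^2\le1/T$.

*One round.* Let $u\in\mathcal K$. From (7), the update of $z_t$, and Young's inequality, respectively,
$$\eta\langle h_t,x_t-u\rangle+\mu g_t(x_t)\le\tfrac12\|u-z_t\|^2-\tfrac12\|u-v_{k+1}\|^2+1/T,$$
$$\eta\langle c_t-h_t,v_{k+1}-u\rangle\le\tfrac12\|u-v_{k+1}\|^2-\tfrac12\|u-z_{t+1}\|^2+\eta^2\delta^2/2,$$
$$\eta\langle c_t-h_t,x_t-v_{k+1}\rangle\le\eta^2\delta^2/2+1/T.$$
Since $\eta^2\delta^2\le1/T$, their sum gives
$$\eta\langle c_t,x_t-u\rangle+\mu g_t(x_t)\le\tfrac12\|u-z_t\|^2-\tfrac12\|u-z_{t+1}\|^2+3/T.\tag{8}$$

*Rounding.* The circuit rounds coordinates toward zero, which preserves membership in $\mathcal X_p$. Repeat the argument with the subgradients actually returned and the exact projections $v_j$ that they define. The two relations between $\psi_j$ and $\phi$ then hold up to $O(\mu T^{-5})$. Since $\mu\le\sqrt T$, inequality (8) acquires an error $O(T^{-4})$. These errors only add, because (8) holds for any $z_t$. Likewise, $Q$ stays within one of its exact value.

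*Epochs.* An epoch is a maximal run of rounds with the same $\eta$. Let $I$ be an interval inside an epoch, with regret $R_I$ against $u$ and violation $C_I$. The diameter of $\mathcal X_p$ is at most $\sqrt2$, so for large $T$,
$$\eta R_I+\mu C_I\le5.\tag{9}$$

A completed epoch has $\mu C_I\ge15$, and so $R_I\le-10/\eta$. The next epoch has regret at most $10/\eta$. Thus $R_T\le0$ if some epoch is completed, and $R_T\le5(1+\delta\sqrt T)$ otherwise.

Since $R_I\ge-2T$, a completed epoch has $\eta\ge5/T$. There are therefore at most $1+\log T$ epochs. Applying (9) to a single round gives $\mu g_t(x_t)\le7$, so every epoch has $\mu C_I\le17+7$. Hence $C_T\le24(1+\log T)/\mu$.

Finally, a round consists of $k+1$ evaluations and $O(k)$ vector operations, each of the latter shallow in $pT$. This gives the stated depth exponent. ∎

## Appendix B: Proof of Lemma 1

Let $M$ be the least power of four greater than $64S^2/\tau^6$. Let $q\in(M,2M)$ be prime, and set $D=Mq$. Index the coordinates by $(r,r')\in\{1,\dots,M\}\times\mathbb F_q$.

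For $v\in\{0,1\}^S$, put $P_v(X)=\sum_jv_jX^{j-1}$. Let $E(v)$ equal $M^{-1/2}$ at the $M$ coordinates $(r,P_v(r))$, and zero elsewhere. Distinct polynomials $P_v$ agree at fewer than $S\le\tau M$ points, which proves (a). The map $E$ clearly has a shallow circuit.

To decode, we follow [16]. Put $\Delta=2\sqrt M/\tau$. Call a coordinate of $x$ *heavy* if it is at least $1/\Delta$. There are at most $\Delta^2$ heavy coordinates. Hence some nonzero $H(X,Y)\in\mathbb F_q[X,Y]$, of degree at most $\Delta$ in each variable, vanishes at all of them. A nonzero solution of a homogeneous linear system over a finite field can be found in polynomial size and polylogarithmic depth [20], [21]. So a shallow circuit finds $H$.

Suppose $\langle x,E(v)\rangle\ge\tau$. The coordinates that are not heavy contribute at most $\tau/2$. If the support of $E(v)$ contains $n$ heavy coordinates, they contribute at most $\sqrt{n/M}$. Thus $n\ge\tau^2M/4$. The polynomial $H(X,P_v(X))$ has at least $n$ roots and degree at most $\Delta S<\tau^2M/4$, so it is zero.

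It remains to recover $P_v$. Write $H=(Y-P_v)^eH_1$ with $H_1(X,P_v)\ne0$, so that $1\le e\le\Delta<q$. Put $G=\partial_Y^{e-1}H$. Then
$$G(X,P_v)=0,\qquad\partial_YG(X,P_v)=e!\,H_1(X,P_v)\ne0.$$
The latter polynomial has degree less than $q$, so it is nonzero at some $r\in\mathbb F_q$.

In the ring $\mathbb F_q[X]/(X-r)^S$, run Newton's iteration
$$P\leftarrow P-G(X,P)/\partial_YG(X,P),$$
starting from the constant $P_v(r)$. The denominator is a unit, and the order of agreement with $P_v$ at $r$ at least doubles in each step. After $\lceil\log S\rceil$ steps, $P=P_v$.

Try all triples $(e,r,P_v(r))$ in parallel, and keep the results whose coefficients lie in $\{0,1\}$. Products and inverses of truncated power series have shallow circuits, so the whole decoder is shallow. ∎

## Appendix C: Proof of Lemma 2

(a) The function $g_\Gamma$ is a maximum of affine functions whose gradients have norm at most one. To evaluate it, apply Lemma 1 to $x^0,\dots,x^L$ in parallel, obtaining lists $\mathcal L_0,\dots,\mathcal L_L$. Call $(y,i)$ *visible* if $\Phi^j(y)\in\mathcal L_j$ for all $0\le j<i$.

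We claim that if $g_\Gamma(x)>0$, then every maximizing pair in (1) is visible. Recall that $x$ and all codewords are nonnegative. If $y\notin\mathcal L_0$, then $\ell_{y,i}(x)<\tau/\sqrt L-\tau\le0$. If $\Phi^j(y)\notin\mathcal L_j$ for some $1\le j<i$, then
$$\ell_{y,j}(x)>\frac{\langle x^0,E(y)\rangle}{\sqrt L}-(j+1)\tau\ge\ell_{y,i}(x).$$
In either case $(y,i)$ is not a positive maximizer, which proves the claim.

Form the layered graph on $\mathcal L_0,\dots,\mathcal L_L$ that joins $v\in\mathcal L_j$ to $\Phi(v)$ whenever $\Phi(v)\in\mathcal L_{j+1}$. It has polynomially many vertices. All edges can be computed in parallel, and the transitive closure is found by repeated squaring.

The closure gives every visible pair $(y,i)$ together with $\Phi^{i-1}(y)$. One more application of $\Phi$ gives $\Phi^i(y)$. Evaluate these pieces in parallel and select the largest. If it is positive, return half its value and half its gradient. Otherwise return zero for both. All coefficients are dyadic, so the result is exact.

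(b) Take
$$u(y)=\tfrac12\Big(E(y),\ L^{-1/2}E(\Phi(y)),\ \dots,\ L^{-1/2}E(\Phi^L(y))\Big).$$
Its squared norm is $1/2$, and $\langle e(y),u(y)\rangle=1/2$. We have $\ell_{y,i}(\lambda u(y))=-i\tau$. For $y'\ne y$, Lemma 1(a) gives $\ell_{y',i}(\lambda u(y))\le\tau/2-i\tau<0$.

(c) Build the same graph. If $y\in\mathcal L_0$ and a path leads from $y$ to $\mathcal L_L$, output its endpoint, which must be $\Phi^L(y)$. Otherwise fail.

Under the stated inequality, $\langle x^0,E(y)\rangle\ge\tau$. Moreover, (1) gives, for every $i\ge1$,
$$\langle x^i,E(\Phi^i(y))\rangle\ge\frac{\langle e(y),x\rangle}{\sqrt L}-2g_\Gamma(x)-L\tau\ge L\tau\ge\tau.$$
So each $\Phi^i(y)$ is on its list, and the path exists. ∎

## Appendix D: Proof of Lemma 3

Let $\mathcal Y'\subseteq\mathcal Y$ be nonempty, and draw $y_1,\dots,y_N$ independently and uniformly from it. Divide time into $N$ periods of $J$ rounds. During period $b$, let $c_t=h_t$ equal $-e(y_b)$ in block $b$ and zero in the other blocks. The point $N^{-1/2}(u(y_1),\dots,u(y_N))$ is feasible and has cost $-1/(2\sqrt N)$ in every round.

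Let $\bar x_b$ be the average of block $b$ of the decisions made in period $b$, and put
$$Z_b=\langle e(y_b),\bar x_b\rangle-\Lambda g_0(\bar x_b).$$
The definition of regret and the convexity of $g_0$ give
$$J\sum_{b=1}^NZ_b\ge\frac T{2\sqrt N}-R_T-\Lambda C_T.$$
Write $\pi=1/(8\sqrt N)$. By (3), some $b$ has $\mathbb EZ_b\ge2\pi$. Since $Z_b\le1$, it follows that $\Pr(Z_b\ge\pi)\ge\pi$.

The variable $Z_b$ depends only on $y_1,\dots,y_b$ and the learner's random bits. Fix the random bits and $y_1,\dots,y_{b-1}$ so that the conditional probability is still at least $\pi$. The state at the start of period $b$ is now a constant and can be wired in.

The $J$ rounds of period $b$, followed by averaging, then form a deterministic circuit with input $e(y_b)$. It satisfies (4) for at least a fraction $\pi$ of $\mathcal Y'$.

Start with $\mathcal Y'=\mathcal Y$, remove the elements served by this circuit, and repeat. After $S/\pi=8S\sqrt N$ steps, at most $2^S(1-\pi)^{S/\pi}<1$ elements remain. ∎

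## Appendix E: Proof of Theorem 5

Suppose such a learner exists. Let $\Gamma$ be a circuit of NAND gates, padded to $S=2^\ell$ nodes in topological order. Nodes $1,\dots,n$ are the inputs, where $n<S$, and node $S$ is the output. We construct an equivalent circuit of depth $\log^{O(1)}S$.

*An interactive proof.* Let $\mathbb F$ be a field whose size $q$ is the least power of two with $q\ge48\ell S$. Identify the nodes with the points of $\{0,1\}^\ell\subset\mathbb F^\ell$. Let $\chi_j$ be the multilinear polynomial that is one at node $j$ and zero at the other nodes. For an input $y$, let $y_j$ be the value of node $j$, and put $Y_i=\sum_{j\le i}y_j\chi_j$. Fix distinct $r_0,r_1,r_2\in\mathbb F$ and a set $\Omega$ of $q/2$ other elements.

A *state* is a tuple $\sigma=(i,z,w,v)$ with $n\le i\le S$, $z,w\in\mathbb F^\ell$ and $v\in\mathbb F$. It is *true* if $v=Y_i(z)$, and *terminal* if $i=n$. The initial distribution $\nu$ takes $i=S$, $z$ equal to node $S$, $v=1$, and $w$ uniform. Its states are true exactly when $\Gamma(y)=1$.

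For a nonterminal state, let $\gamma^0$ be the curve of degree at most two that passes through $z$ and the two predecessors of gate $i$ at $r_0,r_1,r_2$, respectively. Put
$$\gamma(r)=\gamma^0(r)+(r-r_0)(r-r_1)(r-r_2)\,w.$$
A *move* at $\sigma$ is a univariate polynomial $P$ of degree at most $3\ell$ with
$$P(r_0)+\chi_i(z)\big(1-P(r_1)P(r_2)\big)=v.\tag{10}$$
It leads to the state $\sigma'=(i-1,\gamma(r),w',P(r))$, where $r\in\Omega$ and $w'\in\mathbb F^\ell$ are uniform and independent. States, moves and transition probabilities do not depend on $y$.

For $P^*=Y_{i-1}\circ\gamma$, the left side of (10) equals $Y_i(z)$. So at a true state, $P^*$ is a move and always leads to a true state. At a false state, every move differs from $P^*$, and so leads to a true state with probability at most $\rho=6\ell/q\le1/(8S)$.

Define $V(\sigma)=1$ for true states and $V(\sigma)=(i-n)\rho$ for false ones. Then $0\le V\le1$, and every move satisfies
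$$\mathbb EV(\sigma')\le V(\sigma).\tag{11}$$

*The inequalities.* Take one coordinate $x_{\sigma,P}$ for each move at each nonterminal state, and one coordinate $x_\sigma$ for each terminal state. Define
$$\mathrm{out}(\sigma)=\begin{cases}2S\sum_Px_{\sigma,P}&\text{if }\sigma\text{ is nonterminal},\\2q^{-\ell}x_\sigma&\text{if }\sigma\text{ is terminal},\end{cases}$$
$$\mathrm{in}(\sigma')=2S\sum_{\sigma,P}x_{\sigma,P}\Pr(\sigma'\mid\sigma,P).$$
Let $W=2^{O(\log^2S)}$ be a power of two that bounds both the number of states and the number of coordinates. Put
$$g_0(x)=\frac1{2SW}\max_\sigma\Big\{\mathrm{out}(\sigma)-\mathrm{in}(\sigma)-\frac{\nu(\sigma)}{\sqrt N}\Big\}_+,\qquad\Lambda=SW^2.$$
Each piece has a gradient of norm at most one.

Let $e(y)$ equal $q^{-\ell}$ at the $q^{2\ell}$ true terminal states, and zero elsewhere. This is a unit vector. It depends only on $Y_n$, so it can be computed from $y$ in depth $\log^{O(1)}S$.

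*Accepted inputs.* Suppose $\Gamma(y)=1$. Start from $\nu$ and always play $P^*$. Define $u(y)$ so that $2S\,u_{\sigma,P}$ is the probability of playing $P$ at $\sigma$, and $2q^{-\ell}u_\sigma$ is the probability of ending at $\sigma$. Then $\mathrm{out}=\mathrm{in}+\nu$, so $g_0(u(y)/\sqrt N)=0$.

The nonterminal part of $u(y)$ has $\ell_1$ norm at most $1/2$. At every step $w$ is uniform and independent of $z$, so $(\gamma(r),w')$ is uniform. The terminal part of $u(y)$ is therefore $e(y)/2$. Hence $\|u(y)\|\le1$ and $\langle e(y),u(y)\rangle=1/2$.

*Rejected inputs.* Suppose $\Gamma(y)=0$, and let $x\ge0$. Then $V\le1/8$ on the support of $\nu$. By (11) and the definition of $g_0$,
$$2\langle e(y),x\rangle\le\sum_\sigma V(\sigma)\big(\mathrm{out}(\sigma)-\mathrm{in}(\sigma)\big)\le\frac1{8\sqrt N}+2\Lambda g_0(x).$$
So no $x\ge0$ satisfies (4).

*The circuit.* Let $T$ be the least power of four with $T\ge\Lambda^{1/\epsilon}$. For every power of four $N\le T$, the constraint (2) has at most $NW\le T^{1+\epsilon}$ variables and inequalities. Its direct evaluator has $\log(sT)=O(\log^2S)$ and $d=\log^{O(1)}S$. Therefore
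$$\mathbb E[R_T+\Lambda C_T]\le\sqrt T\log^{O(1)}S,$$
uniformly in $N$, and (3) holds for some $J=\log^{O(1)}S$.

Apply Lemma 3 with $\mathcal Y$ the set of accepted inputs. Given any input $y$, run the resulting circuits in parallel on $e(y)$, and accept if some output satisfies (4). Lemma 3 shows that every accepted input passes this test, and the previous paragraph shows that no rejected input does. This computes $\Gamma$ in depth $\log^{O(1)}S$, contradicting (H2). ∎
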